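# When the Lasso Selects Exactly One Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Faletto and Bien (2022) gave a theorem supporting the belief that the lasso keeps only one member of a highly correlated cluster. It concerns the first two steps of the lasso path in a Gaussian model with three features. We prove a finite-sample bound that allows any number $q$ of proxies, any response, any other features, and non-Gaussian measurement errors. At a given penalty, the probability of selecting two or more proxies is at most of order $\sigma\sqrt{n\log q}$ times a signal-to-residual ratio, where $\sigma$ is the relative size of the errors. This order is sharp: at the critical noise level, the number of extra proxies from a large cluster is asymptotically Poisson. Below that level, the identity of the selected proxy can still change along the path.

We also compute the probability of the event studied by Faletto and Bien, up to an explicit error, for any number of proxies. The formula gives necessary and sufficient conditions for their conclusion. It extends their range of signal strengths by a polynomial factor, and it shows that their theorem fails at the lower end of its stated range.

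## 1 Introduction

The lasso (Tibshirani, 1996) is widely said to choose one feature, more or less at random, from a group of highly correlated features. This matters for stability selection (Meinshausen and Bühlmann, 2010). If different subsamples choose different members of a group, no member is chosen often, and an important signal can be missed.

Faletto and Bien (2022) made the claim precise in an errors-in-variables model. Let $Z,U,\epsilon,\zeta_1,\dots,\zeta_q$ be independent $\mathcal N(0,I_n)$ vectors. One observes $U$ together with

$$X_j=Z+\sigma_\zeta\zeta_j\quad(j\in[q]),\qquad y=\beta_ZZ+U+\sigma_\epsilon\epsilon. \tag{1}$$

Their Theorem 1, which we call the FB theorem, takes $q=2$ and $\sigma_\zeta^2=10/\sqrt{n\log n}$. It assumes that $n$ is large and that, for a certain $C$ depending on $\sigma_\epsilon$,

$$\frac{100}{\sqrt{n\log n}}<\beta_Z-1<C\,\frac{(\log n)^{3/4}}{\sqrt n}. \tag{2}$$

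It asserts that $X_1$ enters the lasso path first and $U$ second with probability at least $1/2-O((\log n)^{3/2}n^{-1/4})$.

This leaves open how accurate the proxies must be, how the size of the cluster matters, and what happens later in the path or in other designs. The following example illustrates our answers.

**Example 1.** Let $y=4Z+3U_1+U_2+\epsilon$, where the four vectors are independent and standard Gaussian. The features are $U_1$, $U_2$ and $q$ proxies as in (1), with $\sigma_\zeta\to0$ and $(\log q)^2=o(n)$. Penalties are on the scale of (3) below.

At $\lambda=2\sqrt n$, exactly one proxy is selected with probability tending to one if and only if $\sigma_\zeta\sqrt{n\log q}\to0$. If this quantity tends to $c$ and $q\to\infty$, the number of extra proxies is asymptotically Poisson with mean $2c/\sqrt3$.

Now suppose $\sigma_\zeta\sqrt{n\log q}\to0$, as quickly as we like. Two different proxies still enter the path before the signal feature $U_2$ with probability at least $1/12-o(1)$ when $q=2$, and with probability tending to one when $q\to\infty$. Appendix C verifies these claims.

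The tendency to keep one correlated feature was noted by Zou and Hastie (2005), and it is suggested by the path algorithm of Efron et al. (2004). Work on correlated designs has mostly concerned prediction or modified estimators (Bühlmann et al., 2013; Dalalyan et al., 2017). Liu and Zhang (2025) adopt a version of the tendency as an assumption. The FB theorem is the closest earlier result that we know, and our calculation of the first two knots follows the one in its proof.

Several of our tools have precedents. The proof of Theorem 1 is in the spirit of the isolation lemma of Mulmuley et al. (1987) and the winner-gap bounds of Beier and Vöcking (2006). The exponential limit of extreme spacings appears in Weissman (1978). It has been applied to the lasso by Lockhart et al. (2014), for the covariance test, and by Bastounis et al. (2023), for the conditioning of one-row problems.

Our contributions are as follows.

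- In Section 3.1 we bound the probability of selecting two proxies in a general design (Theorem 1), and we treat many clusters at once (Corollary 2).
- In Section 3.2 we find the limiting law of the number of selected proxies (Theorem 3). We also show that the selected proxy depends on the penalty (Corollary 4).
- In Section 3.3 we replace the FB theorem by a two-sided formula (Theorem 5), which corrects it and gives the exact range in which its conclusion holds (Corollary 6).

Section 2 sets up the notation.

## 2 The Lasso With Proxies

Let $y,Z\in\mathbb R^n$ with $Z\ne0$, and let $W$ be a matrix with any number of unit columns $w_i$. We treat these as fixed. If they are random, our statements apply conditionally on them. The proxies are $X_j=Z+\sigma_\zeta\zeta_j$ for $j\in[q]$, where $q\ge2$ and $\sigma_\zeta>0$. With $\|\cdot\|$ the Euclidean norm, put

$$x_j=\frac{X_j}{\|X_j\|},\qquad z=\frac Z{\|Z\|},\qquad \sigma=\frac{\sigma_\zeta\sqrt n}{\|Z\|},\qquad s=\frac{\sigma}{\sqrt n}.$$

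Thus $x_j$ is the normalization of $z+s\zeta_j$. For $\lambda>0$ we study

$$\min_{\beta,\alpha}\ \frac12\Big\|y-\sum_{j=1}^q\beta_jx_j-W\alpha\Big\|^2+\lambda(\|\beta\|_1+\|\alpha\|_1). \tag{3}$$

This is the scaled lasso of Faletto and Bien, with $\lambda$ multiplied by $n$. Let $\hat S$ be the set of $j$ such that $\beta_j\neq0$ in some solution, and let $N=|\hat S|$.

All solutions have the same residual $r$. The KKT conditions say that every column $v$ satisfies $|v^\top r|\le\lambda$, and that $v^\top r$ equals $\lambda$ times the sign of the coefficient of $v$ whenever that coefficient is nonzero (Tibshirani, 2013). Hence $\lambda(\|\beta\|_1+\|\alpha\|_1)=r^\top(y-r)$, which gives

$$\|r\|\le\|y\|,\qquad \|y-r\|\le\|y\|,\qquad \|\beta\|_1+\|\alpha\|_1\le\frac{\|y\|^2}{4\lambda}. \tag{4}$$

The *oracle lasso* uses the columns $z$ and $W$. Let $(b_0,\alpha_0)$ be a solution, and write its residual as

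$$r_0=(z^\top r_0)z+\tau\nu,\qquad \nu\perp z,\quad\|\nu\|=1.$$

We assume that $\tau>0$.

Call a configuration $(x_1,\dots,x_q)$ of unit vectors *admissible* if $\|x_j-z\|\le4\sigma$ for every $j$. Let $B$ be the supremum of $\|\beta\|_1$ over all admissible configurations and all solutions of (3). Then

$$|b_0|\le B\le\|y\|^2/(4\lambda).$$

Theorem 3 gives conditions under which $B/|b_0|\to1$.

For $\Lambda\ge1$, call the errors *$\Lambda$-smooth* if $\zeta=(\zeta_1,\dots,\zeta_q)$ has a density $e^{-V}$ on $\mathbb R^{nq}$ with $V\in C^2$ and $\nabla^2V\preceq\Lambda I$. Standard Gaussian errors are $1$-smooth. Gaussian errors with covariance at least $I/\Lambda$ are $\Lambda$-smooth, so dependence and unequal variances are allowed. I.i.d. logistic or Student $t$ entries qualify with a $\Lambda$ free of $n$ and $q$.

## 3 Theory

We establish three facts.

1. (Theorem 1.) Sufficiently accurate proxies are rarely selected together, whatever the other features are.
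2. (Theorem 3.) The accuracy required by Theorem 1 is necessary.
3. (Theorem 5.) In model (1), the probability that a proxy enters first and $U$ second factors approximately into two explicit terms.

### 3.1 Accurate Proxies Are Rarely Selected Together

**Theorem 1.** *Suppose that the errors are $\Lambda$-smooth and that*

$$\sigma\|r_0\|\max\Big\{\frac1\lambda,\ \frac1\tau,\ \frac B{\tau^2}\Big\}\le\frac1{250}. \tag{5}$$

*Then*

$$\mathbb P(N\ge2)\le100\,\frac B\tau\,\sigma\sqrt{\Lambda n\log q}+\mathbb P\Big(\max_j\|\zeta_j\|>2\sqrt n\Big). \tag{6}$$

*For standard Gaussian errors, the last term is at most $qe^{-n/2}$.*

*Proof.* See Appendix A.1. ∎

The theorem needs no linear model for $y$, no sparsity, and no incoherence or eigenvalue condition on $W$.

To pass from at most one proxy to exactly one, let $r_\varnothing$ be the residual of the lasso on $W$ alone, and suppose that $|z^\top r_\varnothing|>\lambda+4\sigma\|r_\varnothing\|$. The KKT conditions then force $N\ge1$ for every admissible configuration. If the proxies are exchangeable, $\mathbb P(\hat S=\{j\})$ therefore lies between $(1-2\varepsilon)/q$ and $1/q$, where $\varepsilon$ is the right side of (6).

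Since $W$ is arbitrary, it may contain other clusters.

**Corollary 2.** *Suppose that a design with $p$ features contains disjoint clusters. Cluster $k$ consists of $q_k\geq 2$ proxies of a fixed vector $Z_k$, with relative noise level $\sigma_k$. All errors are independent and standard Gaussian, and the remaining features are fixed. Let $y=\mu+\epsilon$, where $\mu$ is fixed and $\epsilon\sim\mathcal N(0,I_n)$ is independent of the errors.*

*Assume that $\|\mu\|\le M\sqrt n$ and $\lambda\ge\sqrt n/M$ for a constant $M$, and that $\log p=o(n)$. Then the probability that some cluster contributes two or more selected features is at most*

$$C_M\sum_k\sigma_k\sqrt{n\log q_k}+o(1).$$

*Proof.* See Appendix C. ∎

### 3.2 The Noise Threshold Is Sharp

Consider a sequence of problems with $n\to\infty$ and standard Gaussian errors. Define

$$A=\{i:|w_i^\top r_0|\ge\lambda/2\},\qquad d=|A|,\qquad\gamma=\operatorname{dist}\big(z,\operatorname{span}\{w_i:i\in A\}\big).$$

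We assume the following.

- **(A1)** $\|y\|=O(\tau)$, $\tau=O(|b_0|)$, and $\liminf\gamma>0$.
- **(A2)** $\sigma=o(\lambda/\tau)$ and $\sqrt{(\log q)/n}=O(\lambda/\tau)$.
- **(A3)** $(d+\log q)\log q=o(n)$.

The total number of features is unrestricted. Put

$$\theta=\frac{\sigma\sqrt n\,|b_0|}{\tau},\qquad G_j=\nu^\top\zeta_j,$$

so that $G\sim\mathcal N(0,I_q)$. For $g\in\mathbb R^q$ with decreasing order statistics $g_{(i)}$, let

$$D_k(g)=\sum_{i<k}(g_{(i)}-g_{(k)}),$$

and set $D_k=\infty$ for $k>q$.

**Theorem 3.** *Under (A1)–(A3), $B/|b_0|\to1$ and $\mathbb P(N\ge1)\to1$. For each fixed $k\ge2$,*

$$\mathbb P(N\ge k)-\mathbb P(D_k(G)<\theta)\to0. \tag{7}$$

*Moreover:*

*(i) $\mathbb P(N=1)\to1$ if and only if $\theta\sqrt{\log q}\to0$. In that case $\hat S=\{\arg\max_jG_j\}$ with probability tending to one.*

*(ii) $\mathbb P(N=1)\to0$ if and only if $\theta\sqrt{\log q}\to\infty$.*

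*(iii) If $q\to\infty$ and $\theta\sqrt{2\log q}\to m<\infty$, then $N-1$ converges in law to $\operatorname{Poisson}(m)$.*

*Proof.* See Appendix A.2. ∎

In case (iii), $\mathbb P(N\ge2)\to1-e^{-m}$, while the bound (6) tends to $100m/\sqrt2$. Taking $m$ small shows that the leading term of (6) is optimal up to its numerical constant.

By part (i), the selected proxy is the one whose error is best aligned with the oracle residual. That residual changes direction as other features are fitted.

**Corollary 4.** *Suppose that (A1)–(A3) and $\theta\sqrt{\log q}\to0$ hold at two penalties, and that the angle between the two directions $\nu$ tends to $\phi$. The probability that the two penalties select different proxies tends to $\phi/\pi$ if $q=2$. It tends to one if $q\to\infty$ and $\phi>0$.*

*Proof.* See Appendix C. ∎

Faletto and Bien suggest informally that a second proxy is unlikely to enter the path while useful features remain outside it. Example 1 shows that this can fail beyond the second step, however small the errors are.

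### 3.3 The First Two Selections Have an Explicit Probability

Return to model (1). Let $p_n$ be the probability that $X_1$ enters the path first and $U$ second. Let $\Phi$ be the standard normal distribution function, and define

$$\Delta=\frac{\beta_Z}{\sqrt{1+\sigma_\zeta^2}}-1,\qquad\Psi_q(u)=\mathbb P(D_2(G)>u).$$

For example, $\Psi_2(u)=2\Phi(-u/\sqrt2)$ for $u\ge0$.

**Theorem 5.** *Let $1\le\beta_Z\le M$, $0\le\sigma_\epsilon\le M$ and $0<\sigma_\zeta\le1$. For all $n$, all $q\ge2$ and all $t\ge1$, with $L=t+\log q$,*

$$\left|\,qp_n-\Phi\Big(\frac{\sqrt n\,\Delta}{\sqrt{1+2\sigma_\epsilon^2}}\Big)\Psi_q\Big(\frac{\sigma_\zeta\sqrt n\,\Delta}{\sqrt{1+\sigma_\epsilon^2}}\Big)\right|\le C_M\Big[\sqrt{\log q}\Big(\sigma_\zeta\sqrt L+\frac L{\sqrt n}\Big)+e^{-t}\Big].$$

*Proof.* See Appendix A.3. ∎

The first factor accounts for a proxy entering before $U$. The second accounts for $U$ then entering before the other proxies.

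**Corollary 6.** *Let the parameters be as in Theorem 5, with $M$ fixed.*

*(i) Suppose that $\sigma_\zeta\log q\to0$ and $(\log q)^3=o(n)$. Then $qp_n\to1$ if and only if*

$$\sqrt n\,\Delta\to\infty\qquad\text{and}\qquad\sigma_\zeta\Delta\sqrt{n\log q}\to0.$$

*For the remaining parts, take $q=2$, $\sigma_\zeta^2=10/\sqrt{n\log n}$ and $\sigma_\epsilon$ fixed.*

*(ii) $p_n\to1/2$ if and only if $n^{-1/2}\ll\beta_Z-1\ll((\log n)/n)^{1/4}$.*

*(iii) If $\beta_Z=1+C_0(\log n)^{3/4}/\sqrt n$ for a constant $C_0>0$, then*

$$\frac12-p_n\sim C_0\sqrt{\frac5{2\pi(1+\sigma_\epsilon^2)}}\;\frac{(\log n)^{1/2}}{n^{1/4}}.$$

*(iv) If $\beta_Z=1+101/\sqrt{n\log n}$, then $p_n\to1/4$.*

*Proof.* See Appendix C. ∎

Part (ii) moves the upper end of (2) from about $n^{-1/2}$ to about $n^{-1/4}$. Part (iii) gives the exact error at the scale of the upper end of (2), and it is smaller than the FB bound by a factor of order $\log n$.

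The sequence in part (iv) satisfies (2), so the FB theorem is false as stated. The error is in a technical lemma proved in Appendix D of that paper. The lemma bounds a quantity of order $\sqrt{(\log n)/n}$ by $100/\sqrt{n\log n}$, which is impossible for large $n$.

The consequence for stability selection holds in the corrected range. Suppose that the conditions of part (i) hold and that the base procedure returns the first two features to enter. Expected selection proportions are selection probabilities at sample size $\lfloor n/2\rfloor$. They therefore equal $1-o(1)$ for $U$ and $1/q+o(1)$ for each proxy.

## 4 Conclusion

When the fitted latent signal and the residual are of comparable size, the lasso keeps a single proxy if the relative measurement error is small compared with $(n\log q)^{-1/2}$. Under (A1)–(A3) this is also necessary, so correlation tending to one is not enough.

Two cases remain open. Theorems 1 and 3 do not cover penalties chosen using the measurement errors, as in cross-validation. Theorem 3 also does not give the limiting law when the number of active features is proportional to $n$.

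## A Proofs of the Theorems

The lemmas stated here are proved in Appendices B and D.

### A.1 Proof of Theorem 1

We show that a small shift of the error of any selected proxy makes it the only selected proxy. We then bound the effect of this shift on probabilities. The first step rests on an identity.

**Lemma 7.** *Consider two lasso problems with the same $y$ and $\lambda$. Let their columns be $v_i$ and $v_i'$, let $\chi$ and $\chi'$ be solutions, and let $r$ and $r'$ be the residuals. Then*

$$\|r-r'\|^2=\sum_i\big(\chi_iv_i^\top r'-\lambda|\chi_i|\big)+\sum_i\big(\chi_i'v_i'^\top r-\lambda|\chi_i'|\big).$$

*A term is nonpositive if its column belongs to both designs.*

For an admissible configuration, $|x_j^\top r_0|\le\lambda+4\sigma\|r_0\|$ and $|z^\top r|\le\lambda+4\sigma\|r\|$. Comparison with the oracle therefore gives

$$\|r-r_0\|^2\le4\sigma B(\|r_0\|+\|r\|). \tag{8}$$

**Lemma 8.** *Assume (5). Every admissible configuration satisfies*

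$$\|r-r_0\|\le\tau/5,\qquad4\sigma\|r\|\le\min\{\lambda,\tau\}/50.$$

*All nonzero proxy coefficients, over all admissible configurations and all solutions, have the same sign.*

Replacing $y$ by $-y$ if necessary, take this sign to be positive. Put

$$\delta=40\sigma\sqrt n\,B/\tau.$$

If $\delta\sqrt\Lambda>1$, the right side of (6) exceeds one. So assume that $\delta\sqrt\Lambda\le1$, and in particular that $\delta\le1$.

Let $\mathcal G=\{\max_j\|\zeta_j\|\le2\sqrt n\}$. If $\|\zeta_j\|\le3\sqrt n$, the angle between $x_j$ and $z$ is at most $\arcsin(3\sigma)\le4\sigma$. Errors in $\mathcal G$ thus give admissible configurations, even after $\delta\nu$ is added to one of them. If $B=0$, then $N=0$ on $\mathcal G$, so we may assume that $B>0$.

**Lemma 9.** *If $\zeta\in\mathcal G$ and $j\in\hat S$, then replacing $\zeta_j$ by $\zeta_j+\delta\nu$ gives $\hat S=\{j\}$.*

Put $H_j=\nu^\top\nabla_{\zeta_j}V(\zeta)$. By smoothness, adding $u\nu$ to $\zeta_j$ multiplies the density by at least $\exp(-uH_j-\Lambda u^2/2)$. Integrating over $\mathbb R^{nq}$ shows that $\mathbb Ee^{uH_j}\le e^{\Lambda u^2/2}$ for every real $u$. Jensen's inequality then gives

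$$\mathbb E\max\{0,H_1,\dots,H_q\}\le\inf_{u>0}\Big\{\frac{\log(q+1)}u+\frac{\Lambda u}2\Big\}=\sqrt{2\Lambda\log(q+1)}. \tag{9}$$

Let $Y=\delta\max\{0,H_1,\dots,H_q\}+\Lambda\delta^2/2$. By Lemma 9 and a translation of the variable of integration,

$$\mathbb P(\hat S=\{j\})\ge\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1\{j\in\hat S\}e^{-Y}\big].$$

Summing over $j$ and using $\mathbf 1_{\mathcal G}e^{-Y}\ge1-Y-\mathbf 1_{\mathcal G^c}$, we obtain

$$\mathbb P(N=1)\ge\mathbb E\big[\min\{N,2\}\mathbf 1_{\mathcal G}e^{-Y}\big]\ge\mathbb P(N=1)+2\,\mathbb P(N\ge2)-2\,\mathbb EY-2\,\mathbb P(\mathcal G^c).$$

Hence $\mathbb P(N\ge2)\le\mathbb EY+\mathbb P(\mathcal G^c)$. By (9), and because $q\ge2$,

$$\mathbb EY\le\delta\sqrt\Lambda\Big(\sqrt{2\log(q+1)}+\frac12\Big)\le\frac52\,\delta\sqrt{\Lambda\log q}.$$

This proves (6). For standard Gaussian errors, Gaussian concentration gives $\mathbb P(\|\zeta_j\|>2\sqrt n)\le e^{-n/2}$. ∎

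### A.2 Proof of Theorem 3

We show that the rescaled proxy coefficients are the projection of a slightly perturbed $G$ onto a simplex. Write

$$a=\sqrt{2\log q},\qquad c=(1+\sigma^2)^{-1/2},\qquad h_j=\zeta_j-(z^\top\zeta_j)z.$$

Then $x_j=c_jz+e_j$, where $c_j=z^\top x_j$, $e_j=\kappa_jh_j$ and $\kappa_j=s/\|z+s\zeta_j\|$.

**Lemma 10.** *Let the errors be standard Gaussian, and let $\sigma\le2$. Let $\mathcal L\ni z$ be a fixed subspace of dimension at most $d+1$, with orthogonal projection $P_{\mathcal L}$. Suppose that $t\ge1$ and that $L=t+\log q$ is at most a sufficiently small absolute multiple of $n$. With probability $1-O(e^{-t})$, for all $j,k$,*

$$G_j=O(\sqrt L),\qquad h_j^\top h_k=n\mathbf 1\{j=k\}+O(\sqrt{nL}),\qquad\|P_{\mathcal L}h_j\|=O(\sqrt d+\sqrt L),$$

$$c_j=c+O(\sigma s\sqrt L),\qquad\kappa_j=s\big(1+O(\sigma^2+s\sqrt L)\big).$$

*The implied constants are absolute.*

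**Lemma 11.** *The density of $D_2(G)$ is at most $\sqrt{2\log(q+1)}$. For fixed $2\le k\le q$, the law of $D_k(G)$ is atomless with support $[0,\infty)$. For fixed $k\ge2$ and $q\to\infty$, $aD_k(G)$ converges in law to a sum of $k-1$ independent standard exponential variables.*

Rescale $y$ and $\lambda$, and change the sign of $y$ if necessary, so that $\tau=1$ and $b_0>0$. Then $r_0=\lambda z+\nu$, and $\lambda\le\|y\|=O(1)$. Since $\alpha_0$ is supported on $A$, we have $\gamma b_0\le\|y-r_0\|=O(1)$. Thus $b_0\asymp1$, $\sigma\to0$ and $\theta\asymp\sigma\sqrt n$.

**Step 1: the total coefficient.** Take any solution for any admissible configuration, and put $b=\|\beta\|_1$ and $\varrho=\|r-r_0\|$. Keeping the terms with $i\notin A$ in Lemma 7 gives

$$\varrho^2+\frac\lambda2\|\alpha_{A^c}\|_1\le4\sigma(b+b_0)\|y\|.$$

By (A2), both $\varrho$ and $\|\alpha_{A^c}\|_1$ are $o(1+b)$. Project the identity

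$$r_0-r=\Big(\sum_j\beta_j-b_0\Big)z+\sum_j\beta_j(x_j-z)+W(\alpha-\alpha_0)$$

onto the orthogonal complement of $\{w_i:i\in A\}$. This yields

$$\gamma\Big|\sum_j\beta_j-b_0\Big|\le\varrho+4\sigma b+\|\alpha_{A^c}\|_1=o(1+b).$$

For large $n$, the nonzero $\beta_j$ share a sign, because $|(x_j-x_k)^\top r|\le8\sigma\|y\|<2\lambda$. So $|\sum_j\beta_j|=b$. It follows that $\beta\ge0$ and $b=b_0+o(1)$, uniformly over admissible configurations and solutions.

This proves that $B/b_0\to1$. The actual proxies are admissible with probability at least $1-qe^{-n/2}\to1$, so $\mathbb P(N\ge1)\to1$.

**Step 2: the residual.** From now on we use the actual proxies and a solution in which $\beta$ has support $\hat S$. Such a solution exists by averaging. Apply Lemma 10 with $\mathcal L=\operatorname{span}(z,w_i:i\in A)$. Its bounds hold as $O_P$ bounds, uniformly in $j$ and $k$, with $a$ in place of $\sqrt L$.

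We have $x_j^\top r_0-\lambda\le\kappa_jG_j=O_P(sa)$. Also,

$$z^\top r-\lambda\le(z-x_1)^\top r=(1-c_1)z^\top r-\kappa_1G_1-e_1^\top(r-r_0)=O_P(\sigma^2+sa+\sigma\varrho).$$

Lemma 7 now gives $\varrho^2=O_P(\sigma^2+sa+\sigma\varrho)$. Therefore, by (A2),

$$\varrho=O_P(\sqrt{sa}+\sigma)=o_P(\lambda).$$

With probability tending to one, $|w_i^\top r|<\lambda$ for all $i\notin A$, and so $\alpha_{A^c}=0$. In that case

$$r-r_0=f-\sum_k\beta_ke_k,\qquad f\in\mathcal L,\qquad\|f\|\le\varrho+4\sigma b=O_P(\sqrt{sa}+\sigma).$$

**Step 3: the correlations with the residual.** Expand

$$\frac{x_j^\top r-cz^\top r}s=\frac{(c_j-c)z^\top r}s+\frac{\kappa_jG_j}s+\frac{e_j^\top f}s-\frac1s\sum_k\beta_ke_j^\top e_k.$$

By Lemma 10, the first two terms sum to $G_j+O_P(\sigma a)$, and $\sigma a=o(\theta)$. The third term is

$$O_P\big((\sqrt d+a)(\sqrt{sa}+\sigma)\big)=O_P\Big(\frac{\sqrt d+a}{\sqrt n}\big(\sqrt{\theta a}+\theta\big)\Big)=o_P(\theta+1/a),$$

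where we used (A3) and $\sqrt{\theta a}+\theta=O(1+\theta a)$. For the last term,

$$\frac1s\sum_k\beta_ke_j^\top e_k=\sigma\sqrt n\,\beta_j(1+o_P(1))+O_P(\sigma a)=\theta\beta_j/b+o_P(\theta).$$

Hence there is a vector $g$ with

$$\frac{x_j^\top r-cz^\top r}s=g_j-\frac{\theta\beta_j}b,\qquad a\|g-G\|_\infty=o_P(1+a\theta). \tag{10}$$

**Step 4: the support.** Put $u=(\lambda-cz^\top r)/s$. The KKT conditions say that $g_j-\theta\beta_j/b\le u$, with equality when $\beta_j>0$. Thus

$$\theta\beta_j/b=(g_j-u)_+,\qquad\sum_j(g_j-u)_+=\theta.$$

So $\hat S$ indexes the $N$ largest entries of $g$, and $N\ge k$ if and only if $D_k(g)<\theta$. For $k\le q$ we also have $|D_k(g)-D_k(G)|\le2k\|g-G\|_\infty$.

Every subsequence has a further subsequence on which $a\theta\to m\in[0,\infty]$ and $q$ is either constant or tends to infinity. The case $k>q$ is trivial. Otherwise, by Lemma 11, $aD_k(G)$ converges along this subsequence to an atomless law with support $[0,\infty)$. By (10), both probabilities in (7) converge to the mass that this law gives to $[0,m)$.

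This proves (7), and taking $k=2$ proves the equivalences in (i) and (ii). If $a\theta\to0$, then $\|g-G\|_\infty/D_2(G)\to0$ in probability, so $g$ and $G$ have the same maximizer with probability tending to one. Finally, a sum of $k-1$ independent standard exponentials is less than $m$ with probability $\mathbb P(\operatorname{Poisson}(m)\ge k-1)$, which gives (iii). ∎

### A.3 Proof of Theorem 5

Implied constants here depend only on $M$. Put

$$\eta=\sigma_\zeta\sqrt L+L/\sqrt n,\qquad\omega=\sqrt{1+\sigma_\epsilon^2},\qquad w=U/\|U\|,\qquad\rho=z^\top w.$$

We may assume that $\eta$ is below a small constant, since otherwise the claim holds for large $C_M$. Define $\tau$ and $\nu$ at the start of the path, where $r_0=y$. Then $G$ is standard Gaussian and independent of $(Z,U,\epsilon)$.

By Gaussian and chi-squared tail bounds, with probability $1-O(e^{-t})$ each of $\|Z\|$, $\|U\|$ and $\tau/\omega$ equals $\sqrt n+O(\sqrt L)$, and each of $\sqrt n\rho$, $z^\top\epsilon$ and $w^\top\epsilon$ is $O(\sqrt L)$. In particular, $\sigma=\sigma_\zeta(1+O(\sqrt{L/n}))$. We work on the intersection of this event with the event of Lemma 10 for $\mathcal L=\operatorname{span}(z,w)$.

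Put $R_j=x_j^\top y=c_jz^\top y+\kappa_j\tau G_j$. Lemma 10 gives

$$R_j=cz^\top y+\sigma_\zeta\omega\,(G_j+O(\eta)),\qquad w^\top x_j=O(\sqrt{L/n}), \tag{11}$$

and, for $j\ne k$,

$$1-x_j^\top x_k=\tfrac12\|x_j-x_k\|^2=\sigma_\zeta^2\big(1+O(\eta/\sqrt L)\big). \tag{12}$$

Ties in the comparisons below have probability zero.

**The first selection.** We have

$$z^\top y=\beta_Z\|Z\|+\rho\|U\|+\sigma_\epsilon z^\top\epsilon,\qquad w^\top y=\|U\|+\rho\beta_Z\|Z\|+\sigma_\epsilon w^\top\epsilon.$$

So $w^\top y$ and all the $R_j$ are positive. Let $J=\arg\max_jR_j$. A proxy enters first exactly when $T:=R_J-w^\top y$ is positive.

Define

$$\Xi=\frac{\|Z\|^2-\|U\|^2}{2\sqrt n}+\sigma_\epsilon\frac{(z-w)^\top\epsilon}{\sqrt{1-\rho}},\qquad F=\sqrt n\,\Delta+\Xi.$$

Note that $c\beta_Z=1+\Delta+O(\sigma_\zeta^2\sqrt{L/n})$, that $c=1+O(\sigma_\zeta^2)$, and that $\beta_Z-c=O(|\Delta|+\sigma_\zeta^2)$. Substituting these into (11) gives

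$$T=F+O(\eta+|\Delta|\sqrt L),\qquad\Xi=O(\sqrt L). \tag{13}$$

Since $|\Delta|\sqrt L\le\sqrt{L/n}\,(|F|+|\Xi|)$, we get $|T-F|\le|F|/2+O(\eta)$. Thus $T$ and $F$ have the same sign unless $|F|\le C\eta$.

**The second selection.** Suppose that $T>0$. On the first segment of the path, $r=y-ux_J$ and $\lambda=R_J-u$, where $u$ increases from zero. The quantities $w^\top r$ and $x_k^\top r$ reach $\lambda$ at

$$u_w=\frac T{1-w^\top x_J}\qquad\text{and}\qquad u_k=\frac{R_J-R_k}{1-x_k^\top x_J}.$$

For $0\le u\le u_w$ we have $u=O(\sqrt n)$. Hence $\lambda\ge w^\top r=\sqrt n+O(\sqrt L)$ and $x_k^\top r\ge\lambda-(R_J-R_k)>0$, so no feature enters with a negative sign in this range.

Therefore $U$ enters second exactly when $u_w<\min_{k\ne J}u_k$, that is, when

$$\frac{\sigma_\zeta T}\omega<\frac{\sigma_\zeta}\omega(1-w^\top x_J)\min_{k\ne J}u_k.$$

By (13), the left side is $\vartheta+O(\eta)$, where $\vartheta=\sigma_\zeta\sqrt n\Delta/\omega$. By (11), (12) and $D_2(G)=O(\sqrt L)$, the right side is $D_2(G)+O(\eta)$.

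**The probability.** By exchangeability, the event that a proxy enters first and $U$ second has probability $qp_n$. We have shown that it agrees with $\{F>0\}\cap\{D_2(G)>\vartheta\}$ outside a set of probability at most

$$O(e^{-t})+\mathbb P(|F|\le C\eta)+\mathbb P(|D_2(G)-\vartheta|\le C\eta).$$

The first summand of $\Xi$ is a standardized i.i.d. sum. The second is $\mathcal N(0,2\sigma_\epsilon^2)$ and independent of the first. By the Berry–Esseen theorem, the distribution function of $\Xi$ is uniformly within $O(n^{-1/2})$ of that of $\mathcal N(0,1+2\sigma_\epsilon^2)$. Hence

$$\mathbb P(|F|\le C\eta)=O(\eta),\qquad\mathbb P(F>0)=\Phi\Big(\frac{\sqrt n\Delta}{\sqrt{1+2\sigma_\epsilon^2}}\Big)+O(\eta).$$

By Lemma 11, $\mathbb P(|D_2(G)-\vartheta|\le C\eta)=O(\eta\sqrt{\log q})$. Since $F$ and $G$ are independent, the theorem follows. ∎

## B Proofs of Supporting Results for Theorem 1

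*Proof of Lemma 7.* Write $\hat y=y-r$ and $\hat y'=y-r'$. Expand $\|r-r'\|^2=(r-r')^\top(\hat y'-\hat y)$, and use the KKT identities $r^\top\hat y=\lambda\|\chi\|_1$ and $r'^\top\hat y'=\lambda\|\chi'\|_1$. A column $v$ of both designs has $|v^\top r|\le\lambda$ and $|v^\top r'|\le\lambda$, which gives the last claim. ∎

*Proof of Lemma 8.* Let $u=\|r-r_0\|/\tau$. By (8), (5) and $\tau\le\|r_0\|$, we have $u^2\le(8+4u)/250$, so $u\le1/5$. Then $\|r\|\le\frac65\|r_0\|$, and (5) gives the second bound.

Suppose that $\beta_j>0$ for one admissible configuration and $\beta_k'<0$ for another, possibly the same one. Every unit vector $v$ within $4\sigma$ of $z$ satisfies $v^\top r\ge\lambda-8\sigma\|r\|>0$, and likewise $v^\top r'<0$. So $\beta\ge0$ and $\beta'\le0$. All terms in Lemma 7 are then nonpositive, and the term of $\beta_j$ is negative. This is impossible. ∎

*Proof of Lemma 9.* For $0\le t\le\delta$, let $v(t)=z+s(\zeta_j+t\nu)$ and $x(t)=v(t)/\|v(t)\|$. For the residual $\tilde r$ of any fixed admissible configuration,

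$$\frac d{dt}\,x(t)^\top\tilde r=\frac s{\|v(t)\|}\Big(\nu^\top\tilde r-(x(t)^\top\nu)(x(t)^\top\tilde r)\Big).$$

Here $\|v(t)\|\in[0.988,1.012]$ and $|x(t)^\top\nu|\le4\sigma$. By Lemma 8, the expression in parentheses lies in $[0.78\tau,1.22\tau]$. Integrating, we find that $u=x(\delta)-x(0)$ satisfies

$$\tfrac34s\tau\delta\le u^\top\tilde r\le\tfrac54s\tau\delta. \tag{14}$$

Take a solution with $\beta_j>0$ before the shift, and take any solution after it, marked with primes. Only column $j$ has changed, from $x_j$ to $x_j+u$. Since $x_j^\top r=\lambda$ and $(x_j+u)^\top r'\le\lambda$, Lemma 7 gives

$$\|r-r'\|^2\le\beta_j'\,u^\top r-\beta_j\,u^\top r'.$$

By (14), this forces $\beta_j'>0$, and it gives $\|r-r'\|^2\le\frac54Bs\tau\delta$.

Suppose that also $\beta_k'>0$ for some $k\ne j$. Then $x_k^\top r'=\lambda=(x_j+u)^\top r'$, while $x_k^\top r\le x_j^\top r$. Subtracting,

$$u^\top r'\le(x_k-x_j)^\top(r'-r).$$

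On $\mathcal G$ we have $\|x_k-x_j\|^2\le(2\arcsin(2\sigma))^2\le17\sigma^2$. The Cauchy–Schwarz inequality and (14) therefore give

$$\big(\tfrac34s\tau\delta\big)^2\le17\sigma^2\cdot\tfrac54Bs\tau\delta.$$

This says that $\delta\le\frac{340}9\sigma\sqrt nB/\tau$, which contradicts the definition of $\delta$. ∎

## C Other Results

*Proof of Corollary 2.* For cluster $k$, let $W$ consist of all the other normalized features, and let $z_k$ and $\tau_k$ be the corresponding quantities from Section 2. The event

$$E_k=\{\|y\|\le(M+2)\sqrt n,\ \tau_k\ge\sqrt n/2\}$$

does not depend on the errors of cluster $k$. Condition on everything except those errors. On $E_k$, (4) shows that $\|r_0\|$ and $B$ are $O(\sqrt n)$. So if $\sigma_k$ is below a constant depending on $M$, Theorem 1 bounds the conditional probability of two selections by $C_M\sigma_k\sqrt{n\log q_k}+q_ke^{-n/2}$. For larger $\sigma_k$ this bound is trivial once $C_M$ is large. Since $\sum_kq_ke^{-n/2}\to0$, it remains to show that $\mathbb P(\bigcap_kE_k)\to1$.

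Let $Q_k$ project onto $z_k^\perp$. Then

$$\tau_k\|\epsilon\|\ge\epsilon^\top Q_k(\epsilon+\mu-W\alpha_0)\ge\|\epsilon\|^2-(z_k^\top\epsilon)^2-|\epsilon^\top Q_k\mu|-\|\alpha_0\|_1\max_i|\epsilon^\top Q_kw_i|.$$

Over all clusters, this involves $O(p^2)$ linear forms in $\epsilon$ whose coefficients are independent of $\epsilon$. By (4), $\|\alpha_0\|_1=O_P(\sqrt n)$ uniformly in $k$. A Gaussian union bound shows that the right side is $n-O_P(\sqrt{n\log p})$ uniformly in $k$. Since $\|\epsilon\|/\sqrt n\to1$ in probability, the claim follows. ∎

*Proof of Corollary 4.* By Theorem 3(i), it suffices to compare the maximizers of $G$ and $G'$. The pairs $(G_j,G_j')$ are i.i.d. Gaussian, with correlation tending to $\cos\phi$. For $q=2$, rotational invariance shows that $G_1-G_2$ and $G_1'-G_2'$ have opposite signs with probability tending to $\phi/\pi$.

For $q\to\infty$, fix $\bar\rho\in(\cos\phi,1)$ and $\varepsilon\in(0,1)$ with $2(1-\varepsilon)^2>1+\bar\rho$. Both maxima exceed $u=(1-\varepsilon)\sqrt{2\log q}$ with probability tending to one. On the other hand,

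$$\mathbb P(G_j+G_j'>2u\text{ for some }j)\le qe^{-u^2/(1+\bar\rho)}\to0.$$

So the maximizers differ with probability tending to one. ∎

*Proof of Corollary 6.* For (i), let $t\to\infty$ slowly enough that the error in Theorem 5 vanishes. The product tends to one exactly when both factors do. The first factor does so exactly when $\sqrt n\Delta\to\infty$. Given this, Lemma 11 shows that the second does so exactly when $\sigma_\zeta\Delta\sqrt{n\log q}\to0$.

In the remaining parts, $\sqrt n\Delta=\sqrt n(\beta_Z-1)+o(1)$, so (ii) follows from (i). Taking $t=\log n$ makes the error in Theorem 5 of order $(\log n)^{1/4}n^{-1/4}$. In (iii), the first factor is $1-o(1/n)$, and $\Psi_2(u)=1-u/\sqrt\pi+O(u^3)$ as $u\downarrow0$. This gives the stated equivalent. In (iv), the two factors tend to $1/2$ and $1$. ∎

*Verification of Example 1.* The Gram matrix of the three oracle columns tends to the identity in probability. Their inner products with $y/\sqrt n$ tend to $(4,3,1)$. So at $\lambda=\ell\sqrt n$ with $1<\ell<3$,

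$$b_0=(4-\ell)\sqrt n+o_P(\sqrt n),\qquad\|\tau\nu-(\ell U_1+U_2+\epsilon)\|=o_P(\sqrt n).$$

Also $d\le2$ and $\gamma\to1$ in probability. Passing to almost surely convergent subsequences, we may apply Theorem 3 and Corollary 4 conditionally, with

$$\theta\sim\sigma_\zeta\sqrt n\,\frac{4-\ell}{\sqrt{\ell^2+2}}.$$

Taking $\ell=2$ gives the first two claims.

The directions $\nu$ at $\ell=\sqrt6$ and $\ell=\sqrt2$ have limiting angle $\pi/3-\pi/4=\pi/12$, so Corollary 4 gives the stated probabilities that two different proxies have entered. Uniformly over $\lambda\ge\sqrt{2n}$, we have $U_2^\top r_0/\|U_2\|=\sqrt n+o_P(\sqrt n)$, and (4) and (8) give $\|r-r_0\|=o_P(\sqrt n)$. Hence, with probability tending to one, $U_2$ is not selected at any of these penalties. ∎

## D Proofs of Technical Lemmas

*Proof of Lemma 10.* We use the bound

$$\mathbb P\big(|\chi_k^2-k|>2\sqrt{kx}+2x\big)\le2e^{-x}$$

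of Laurent and Massart (2000, Lemma 1), with $x=2L$. Apply it to $G_j^2$, $(z^\top\zeta_j)^2$, $\|P_{\mathcal L}h_j\|^2$, $\|h_j\|^2$, and $\|h_j\pm h_k\|^2/2$ for $j\ne k$. A union bound over these $O(q^2)$ variables, followed by polarization, gives the first three estimates. It also gives $z^\top\zeta_j=O(\sqrt L)$, so $|sz^\top\zeta_j|\le1/2$ when $L/n$ is small enough.

The estimates for $\kappa_j$ and $c_j$ now follow from

$$\frac{s^2}{\kappa_j^2}=(1+sz^\top\zeta_j)^2+s^2\|h_j\|^2,\qquad\frac1{c_j^2}=1+\frac{s^2\|h_j\|^2}{(1+sz^\top\zeta_j)^2}=1+\sigma^2\big(1+O(\sqrt{L/n})\big),$$

together with $c_j>0$. ∎

*Proof of Lemma 11.* Let $\varphi$ be the standard normal density. For $u\ge0$,

$$\Psi_q(u)=q\int\varphi(x+u)\Phi(x)^{q-1}\,dx.$$

Differentiating and using (9), we obtain

$$-\Psi_q'(u)=\mathbb E\big[G_{(1)}\mathbf 1\{D_2(G)>u\}\big]\le\mathbb E(G_{(1)})_+\le\sqrt{2\log(q+1)}.$$

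For fixed $q$, the function $D_k$ is a positive linear form on each open cone determined by a strict ordering of the coordinates. This gives the second claim.

For fixed $k$ and $q\to\infty$, the variables $i\,a\,(G_{(i)}-G_{(i+1)})$, $1\le i<k$, converge jointly in law to independent standard exponentials (Weissman, 1978). The last claim follows because

$$D_k(G)=\sum_{i<k}i\,(G_{(i)}-G_{(i+1)}).\qquad∎$$
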